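# Sharp minimax rates for the curvature of the inverse diffusion metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the minimax rate for estimating the sectional curvature of the inverse diffusion metric, that is, Otto's Wasserstein metric, in the plane of two fixed smooth scores that are linearly independent modulo constants. The sampling density lies in a $C^s$ ball on the flat torus of dimension $d\ge2$ and is bounded above and away from zero. For $s>1/2$ the rate is
$$n^{-1/2}+n^{-4s/(4s+d)}+n^{-(9s-3)/(6s+2d)}+n^{-(16s-8)/(8s+3d)}.$$
The last two terms come from the third and fourth derivatives of the functional. Root-sample risk holds exactly when $s\ge\max\{d/4,\ 1/2+d/6,\ 2/3+d/8\}$. For $d\ge6$ this is the threshold of the metric itself, although the curvature contains an additional derivative. An efficient estimator exists above the threshold, and uniform centered Gaussian calibration with bounded scale fails at it. For $s\le1/2$ the curvature is unbounded on the smooth members of the class.

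## 1 Model and results

Schubr [11] showed that a diagonal entry of the inverse diffusion metric has root-sample risk exactly when the Hölder smoothness of the density is at least $d/4$. We ask how well the curvature of this metric can be estimated. The curvature is the energy of a field that involves one derivative of the density. Such an energy usually costs two more orders of smoothness: in dimension one the threshold for $\int(f')^2$ is $9/4$ [2]. Here the cost is less than one order, and it vanishes when $d\ge6$.

The reason is a cancellation. The spatial derivatives can be removed from any two arguments of the von Mises expansion. The Hessian therefore has differential order zero, while the third and fourth derivatives have orders one and two. These higher terms determine the rate at low smoothness.

Let $d\ge2$ and give $\mathbb T^d$ unit volume. As in [11], $\mathcal F_s$ consists of the densities with $m\le f\le M$ and $\|f\|_{C^s}\le B$, where $0<m<1<M$ and $B>\|1\|_{C^s}$. The norm is the classical one, with bounded derivatives at integers. We observe independent $Z_1,\dots,Z_n$ with density $f$.

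Fix smooth real scores $u,v$ such that $1,u,v$ are linearly independent. Write $P_fg=\int fg$, $u_f=u-P_fu$ and $A_f=-\operatorname{div}(f\nabla)$, with inverse taken on mean-zero functions. For smooth $f$ put
$$X=\nabla A_f^{-1}(fu_f),\qquad Y=\nabla A_f^{-1}(fv_f).$$
The Gram matrix $G$ of $X,Y$ in $L^2(f)$ is the inverse diffusion metric on these scores. It is also Otto's metric [9] on the tangent vectors $fu_f,fv_f$. Let $Q_f$ be the orthogonal projection of $L^2(f)$ vector fields onto the complement of the gradients. Define
$$U=Q_f\big((X\cdot\nabla)Y\big),\qquad K=P_f|U|^2,\qquad \kappa(f)=\frac{3K}{\det G}.$$
By Lott [8, Corollary 5.13], $\kappa(f)$ is the sectional curvature of the space of smooth positive densities in the plane of these two tangent vectors.

**Theorem 1.** *Let $s>1/2$. Then $\kappa$ has a unique extension to $\mathcal F_s$ that is continuous in the supremum norm. As $n\to\infty$,*
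$$\inf_{\widehat\kappa}\sup_{f\in\mathcal F_s}\big(\mathbb E_f|\widehat\kappa-\kappa(f)|^2\big)^{1/2}\asymp n^{-1/2}+n^{-\frac{4s}{4s+d}}+n^{-\frac{9s-3}{6s+2d}}+n^{-\frac{16s-8}{8s+3d}}.$$
*This is of order $n^{-1/2}$ if and only if*
$$s\ge s_*=\max\Big\{\frac d4,\ \frac12+\frac d6,\ \frac23+\frac d8\Big\}.$$
*For $s>s_*$ some estimator satisfies, uniformly on $\mathcal F_s$,*
$$\widehat\kappa-\kappa(f)=\frac1n\sum_{i=1}^n\psi_f(Z_i)+o_{\mathbb P_f}(n^{-1/2}),$$
*where $\psi_f$ is the canonical gradient at interior densities. Its variance can be estimated consistently.*

**Theorem 2.** *Let $s=s_*$. There are no estimators $\widehat\kappa$ and positive scales $\sigma_n$, deterministic or random, bounded by a fixed constant, for which $\sqrt n(\widehat\kappa-\kappa(f))/\sigma_n$ converges to the standard Gaussian in Kolmogorov distance uniformly on $\mathcal F_s$. The same is true on every $L^\infty$ neighborhood of the uniform density in $\mathcal F_s$.*

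**Theorem 3.** *For $0<s\le1/2$, $\kappa$ is unbounded on the smooth members of $\mathcal F_s$. The minimax risk over these members is infinite for every $n$.*

The threshold $s_*$ equals $11/12$, $25/24$, $7/6$ and $4/3$ for $d=2,3,4,5$, and $d/4$ for $d\ge6$. For $d\ge7$ each of the four terms in Theorem 1 dominates on an interval of smoothness. The estimators use the parameters of the class.

The first two terms form the classical rate for smooth density functionals [2, 3, 6]. They give the rate for the metric [11] and, for $s\ge2$, for eigenvalues of weighted Laplacians [4]. Chaubet and Divol [4] also give general conditions under which that rate is attained. Theorem 1 shows that a natural geometric functional can be strictly harder, although its Hessian at every smooth density is bounded on $L^2$.

Our estimator uses higher-order corrections with several resolutions, an idea developed in [6, 10]. The lower bounds use moment matching, and their spatial scales are those found by Lepski, Nemirovski and Spokoiny [7] for even $L^r$ norms. The antisymmetry in (4) below is due to Lott [8, Lemma 5.2]. Gigli [5] used it to define the underlying tensor when only one field is Lipschitz, and Sturm [12] studies the curvature by metric methods. The exponent $1/2$ is the one familiar from Young integration [13]. We know of no earlier minimax result for this curvature.

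## 2 Cancellation in the variational expansion

Constants are uniform over densities with fixed positive lower and upper bounds and a fixed Hölder bound. Densities are smooth until the last part of this section. Directions of differentiation are smooth and have mean zero.

Put $R_f=-\nabla A_f^{-1}\operatorname{div}$, so that $Q_fV=V-R_f(fV)$. Write $R,Q$ for these operators at the uniform density. We use the elliptic estimate
$$\|R_fV\|_q\le C_q\|V\|_q,\qquad 1<q<\infty. \tag{1}$$
It follows from the interior $W^{1,q}$ estimate for coefficients with a common modulus of continuity [1], by the covering argument of [11, §2] and duality. Differentiating the equation gives
$$DR_f[a]=-R_f\,a\,R_f,\qquad \partial_iR_f=R_f\partial_i-R_f(\partial_if)R_f. \tag{2}$$
If $w$ is a combination of $u,v$ with unit coefficient vector, and $X_w$ is its field, then $\operatorname{Var}_f(w)=P_f(\nabla w\cdot X_w)$. Hence $G$ is uniformly positive definite. It is bounded by the energy estimate.

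We count derivatives as follows. A *monomial* is built from these factors:

- fixed smooth functions, $f$, $1/f$, the number $1/\det G$, and first derivatives of $f$;
- directions $a_1,\dots,a_k$, each occurring exactly once, possibly with one derivative.

The permitted operations are multiplication, taking the spatial mean, and applying a component of $R_f$, $R$ or $\nabla A_1^{-1}$, the last after mean removal. The *weight* of a monomial is its number of differentiated factors. An expression has weight $r$ if its components are finite sums of monomials of weight at most $r$.

Since $X=R_f\nabla A_1^{-1}(fu_f)$, the quantities $X,Y,G$ have weight zero. By (2), their spatial derivatives have weight one. Also by (2), differentiating an expression with respect to $f$ does not raise its weight and puts no new derivative on an earlier direction.

Let $\widetilde a_i$ be the factor containing $a_i$ in a monomial $E$, and let $j$ be the number of differentiated factors $f$. Induction using (1) and Hölder's inequality gives
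$$\|E\|_r\le C\|\nabla f\|_\infty^j\prod_i\|\widetilde a_i\|_{q_i},\qquad \sum_i\frac1{q_i}<\frac1r\le1. \tag{3}$$
The strict inequality keeps every intermediate exponent in $(1,\infty)$.

We need three identities. First, gradient fields $V,W$ satisfy $(V\cdot\nabla)W+(W\cdot\nabla)V=\nabla(V\cdot W)$. Thus
$$Q\big((V\cdot\nabla)W\big)=-Q\big((W\cdot\nabla)V\big). \tag{4}$$
Put $\Omega=Q((X\cdot\nabla)Y)$, so that $U=Q_f\Omega$. Then
$$D\Omega[a]=Q\big((DX[a]\cdot\nabla)Y-(DY[a]\cdot\nabla)X\big).$$
So $U$ and $DU[a]$ have weight one, and $a$ is undifferentiated in the latter.

Second, with superscripts for components,
$$\partial_i\Omega^j=\sum_{k,l}R^{il}\big(\partial_lX^k\partial_jY^k-\partial_jX^k\partial_lY^k\big).$$
This expresses the gradient of a divergence-free field through its curl. Since $\partial_iU=Q_f\partial_i\Omega-R_f((\partial_if)U)$, the gradient $\nabla U$ has weight two.

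Third, put $J=fU$ and $(\operatorname{div}(fX\wedge Y))^i=\sum_j\partial_j\big(f(X^jY^i-Y^jX^i)\big)$. The equations for $X,Y$ give
$$f\big((X\cdot\nabla)Y-(Y\cdot\nabla)X\big)=\operatorname{div}(fX\wedge Y)+f(u_fY-v_fX).$$
The first term on the right is divergence-free. Dividing by $f$ and projecting gives
$$2J=\operatorname{div}(fX\wedge Y)+fQ_f(u_fY-v_fX). \tag{5}$$
Thus $J$ is a divergence of a weight-zero expression plus a weight-zero expression.

Differentiating $K=\int|J|^2/f$ twice gives
$$D^2K[a_1,a_2]=2\int f\,DU[a_1]\cdot DU[a_2]+2\int U\cdot D^2J[a_1,a_2].$$
Insert (5) in the last term and integrate the divergence by parts onto $U$. Both terms then have weight two, with $a_1,a_2$ undifferentiated. This property also holds for $DK[a_1]$, and it survives division by $\det G$ and further differentiation in $f$.

We obtain the main estimate. Suppose $\Lambda\ge1$, $\|\nabla f\|_\infty\le C\Lambda$, $\sum_i1/q_i<1$ and $\|a_i\|_{q_i}\le\epsilon_i$. For $i\ge3$ suppose $\|\nabla a_i\|_{q_i}\le CN_i\epsilon_i$, where $N_3\ge\dots\ge N_k\ge\Lambda$. By (3),
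$$|D^k\kappa(f)[a_1,\dots,a_k]|\le C\,N_3N_4\prod_{i=1}^k\epsilon_i,\qquad k\ge1. \tag{6}$$
Here and below $N_3$ or $N_4$ is read as $\Lambda$ when its index exceeds $k$.

Define $\psi_f$ by $D\kappa(f)[a]=\int a\psi_f$ and $P_f\psi_f=0$. If $f,g$ both have gradient at most $C\Lambda$, the bounds for $DU$ and $D^2\kappa$ along their segment give
$$\|U(f)-U(g)\|_2\le C\Lambda\|f-g\|_\infty,\qquad \|\psi_f-\psi_g\|_2\le C\Lambda^2\|f-g\|_\infty. \tag{7}$$
For $s\ge1$ we may take $\Lambda=1$. For $s<1$, let $f^N$ be a positive mollification of $f$ at scale $1/N$. It belongs to $\mathcal F_s$, has gradient at most $CN^{1-s}$, and is within $CN^{-s}$ of $f$. For $s>1/2$, summing (7) over dyadic scales gives $\|U(f)-U(f^N)\|_2\le CN^{1-2s}$. Compare $f^N$ with $g^N$ and take $N\asymp\|f-g\|_\infty^{-1/s}$. In all cases $s>1/2$ we get
$$|\kappa(f)-\kappa(g)|\le C\|f-g\|_\infty^{\min(1,\,2-1/s)}. \tag{8}$$
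Smooth members are dense in $\mathcal F_s$ in the supremum norm, so this proves the extension in Theorem 1.

The same argument for $\psi$ sums the increments $N^{2-3s}$. For $s>2/3$ it extends $f\mapsto\psi_f$ to a continuous map from the compact set $\mathcal F_s\subset C^0$ into $L^2$. For $1/2<s\le2/3$, stopping the sum at scale $H\ge2$ gives
$$\|\psi_f\|_2\le CH^{2-3s}\log H\qquad\text{if }\|\nabla f\|_\infty\le CH^{1-s}. \tag{9}$$

## 3 Multilinear corrections

Let $s>1/2$. Take a dyadic $H\asymp n^{1/(2s+d)}$ and put $\Lambda=H^{(1-s)_+}$. Note that
$$H^{-s}\asymp(H^d/n)^{1/2}. \tag{10}$$
Let $S_N$ be the Fourier multiplier $\chi(\xi/N)$, where $\chi$ is smooth, even, compactly supported, valued in $[0,1]$ and equal to one near zero. Then $\|(I-S_N)g\|_\infty\le CN^{-s}\|g\|_{C^s}$.

Choose a dyadic $\bar N\ge H$, of polynomial size in $n$, with $\bar N^{-\min(s,2s-1)}\le1/n$. Then choose a fixed integer $L\ge4$ with $\bar N^2H^{-s(L+1)}\le1/n$ for large $n$, and put $q=2L+2$.

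Use half of the sample for a pilot. Apply $S_H$ to its empirical measure. By Rosenthal's inequality and (10), the $L^q$ error of this estimate has $r$th moment $O(H^{-sr})$ for every fixed $r$. For a fixed large $C_0$, the set
$$\{p\in\mathcal F_s\cap C^\infty:\ \|\nabla p\|_\infty\le C_0\Lambda\}$$
contains a mollification within $CH^{-s}$ of $f$. From a countable $L^q$-dense subset, select the first $p$ whose distance to the estimate is within $H^{-s}$ of the infimum. With $a=f-p$, all moments of $\Xi=1+H^s\|a\|_q$ are uniformly bounded.

For large $n$ the densities $p+tS_{\bar N}a$, $0\le t\le1$, lie between $m/2$ and $2M$. They have bounded $C^s$ norm and gradient at most $C\bar N$. By (8), (6) and Taylor's formula,
$$\kappa(f)=\kappa(p)+\sum_{k=1}^L\frac1{k!}D^k\kappa(p)[S_{\bar N}a,\dots,S_{\bar N}a]+O(\Xi^{L+1}/n). \tag{11}$$

Put $\Delta_H=S_H$ and $\Delta_N=S_N-S_{N/2}$ for dyadic $H<N\le\bar N$. For $2\le k\le L$ and a dyadic tuple $\mathbf N=(N_1\ge\dots\ge N_k)$ in $[H,\bar N]$, define
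$$T_{\mathbf N}(g_1,\dots,g_k)=D^k\kappa(p)[\Delta_{N_1}g_1,\dots,\Delta_{N_k}g_k],$$
after removing the mean of each input. By symmetry, the $k$th term of (11) equals $\sum_{\mathbf N}c_{\mathbf N}T_{\mathbf N}(a,\dots,a)$ with multinomial coefficients $0<c_{\mathbf N}\le1$. Set
$$\beta_{\mathbf N}=N_3N_4\prod_{i=1}^kN_i^{-s},\qquad \sigma_{\mathbf N}=N_3N_4\,n^{-k/2}\prod_{i=2}^kN_i^{d/2}.$$
Since $\|\Delta_Na\|_q\le C\Xi N^{-s}$, Bernstein's inequality and (6) show that omitting a block costs at most $C\Xi^k\beta_{\mathbf N}$.

Split the validation half into $L$ nearly equal groups with empirical measures $\mathbb P^{(i)}$. Estimate a block by
$$\widehat T_{\mathbf N}=T_{\mathbf N}(\mathbb P^{(1)}-p,\dots,\mathbb P^{(k)}-p).$$
We claim that its conditional root mean square error is at most $C\Xi^k\sigma_{\mathbf N}$.

The error is a sum over nonempty sets $I$ of slots. The term indexed by $I$ has $\mathbb P^{(i)}-f$ in the slots of $I$ and $a$ in the others. These empirical errors are independent and centered, with covariance at most $C/n$ times the identity on $L^2$. The second moment of the term is therefore at most $Cn^{-|I|}$ times the squared Hilbert–Schmidt norm of the form in the slots of $I$.

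To compute that norm, let $i_0=\min I$. Insert independent Gaussian white noises in the other slots of $I$, take the squared $L^2$ dual norm in slot $i_0$, and average. A white noise filtered by $\Delta_N$ has expected squared $L^q$ norm $O(N^d)$. Apply (6) with exponent $2$ in slot $i_0$ and $q$ elsewhere. The root mean square of the term is at most
$$C\Xi^kN_3N_4\,n^{-1/2}\prod_{i\notin I}N_i^{-s}\prod_{i\in I\setminus\{i_0\}}(N_i^d/n)^{1/2}.$$
By (10), $N_i^{-s}\le C(N_j^d/n)^{1/2}$ for all $i,j$. Use this with $j=i$ for each $i\notin I$ other than $1$, and with $j=i_0$ for $i=1$ if $1\notin I$. This proves the claim.

Let $\mathbb P'$ be the empirical measure of the whole validation half. Retain a block exactly when its noise bound does not exceed its size bound:
$$\widehat\kappa=\kappa(p)+(\mathbb P'-P_p)S_{\bar N}\psi_p+\sum_{k=2}^L\ \sum_{\sigma_{\mathbf N}\le\beta_{\mathbf N}}c_{\mathbf N}\widehat T_{\mathbf N}.$$
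With $\Sigma_k=\sum_{\mathbf N}\min(\beta_{\mathbf N},\sigma_{\mathbf N})$, summed over tuples of length $k$, the triangle inequality gives
$$\big\|\widehat\kappa-\kappa(f)-(\mathbb P'-P_f)S_{\bar N}\psi_p\big\|_{L^2(\mathbb P_f)}\le C\Big(n^{-1}+\sum_{k=2}^L\Sigma_k\Big). \tag{12}$$

## 4 Frequency sums and upper bounds

For $k=2,3,4$ put
$$H_k=n^{k/(2ks+(k-1)d)},\qquad r_k=H_k^{\,k-2-ks}.$$
The numbers $r_2,r_3,r_4$ are the last three terms of Theorem 1. We have $H_2>H_3>H_4$, and $H_4/H$ grows as a positive power of $n$.

With $y_i=\log_2(N_i/H_k)$,
$$\min(\beta_{\mathbf N},\sigma_{\mathbf N})=\Lambda^{4-k}r_k\,2^{\Gamma(y)},\qquad \Gamma(y)=\sum_{i\ge3}y_i+\min\Big\{-s\sum_{i\ge1}y_i,\ \frac d2\sum_{i\ge2}y_i\Big\}.$$
We show that $\Gamma<0$ on the cone $y_1\ge\dots\ge y_k$ away from the origin. Suppose $\Gamma(y)\ge0$, and write $t=\sum_{i\ge3}y_i$. For $k\ge3$ the ordering gives
$$t\ge s\sum_{i\ge1}y_i\ge\frac{sk}{k-2}\,t.$$
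Since $sk>k-2$, this forces $t\le0$. For $k=2$ we have $t=0$. In either case $\sum_{i\ge1}y_i\le0\le\sum_{i\ge2}y_i$. Thus $y_1\le0$, and the ordering forces $y=0$.

Homogeneity and compactness now give $\Gamma(y)\le-c|y|$ on the cone. Summing over the lattice,
$$\Sigma_k\le C\Lambda^{4-k}r_k,\qquad k=2,3,4. \tag{13}$$
For $s\ge1$ we have $\Lambda=1$. For $s<1$, extend a tuple of length two or three to length four by appending entries $H$. By (10) and $\Lambda=H^{1-s}$, this changes $\beta_{\mathbf N}$ and $\sigma_{\mathbf N}$ by bounded factors. Hence $\Sigma_2+\Sigma_3\le C\Sigma_4\le Cr_4$.

Now let $k\ge5$. If $N_5\ge H_4$, then
$$\beta_{\mathbf N}\le(N_3N_4)^{1-2s}H^{-s}\le r_4H^{-s}.$$
Otherwise bound the minimum by $\beta_{\mathbf N}^{1-\alpha}\sigma_{\mathbf N}^\alpha$, with $\alpha=(8s-4)/(8s+3d)$. The first four slots contribute $r_4\prod_{i\le4}(N_i/H_4)^{c_i}$, where
$$c_1=-(1-\alpha)s,\qquad c_2=c_1+\alpha d/2,\qquad c_3=c_4=c_2+1.$$
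These exponents are nondecreasing and sum to zero, while the $N_i$ are nonincreasing. So the product is at most one.

Each further slot contributes $N^{-(1-\alpha)s}(N^d/n)^{\alpha/2}$ for some $H\le N\le H_4$. At the two endpoints this is of order $H^{-s}$ and $H_4^{-s+\alpha d/8}$. Since $\alpha d/8<s/3$, it is at most $CH^{-2s/3}$ throughout. There are $O(\log^Ln)$ tuples, so $\Sigma_k=o(r_4)$.

The linear term in (12) has conditional standard deviation at most $Cn^{-1/2}\|\psi_p\|_2$. This is $O(n^{-1/2})$ for $s>2/3$. For $s\le2/3$, (9) and (10) bound it by $Cn^{-2}H^{2+3d/2}\log n$. This is $o(r_4)$, because $r_4=n^{-2}H_4^{2+3d/2}$. The upper bound of Theorem 1 follows. The formula for $s_*$ comes from
$$r_k\le n^{-1/2}\iff s\ge\frac{k-2}{k-1}+\frac d{2k}.$$

For $s>s_*$ the right side of (12) is $o(n^{-1/2})$, and $s>2/3$. On $\mathcal F_s$, convergence in $L^q$ implies uniform convergence. Continuity and compactness thus give $\mathbb E_f\|S_{\bar N}\psi_p-\psi_f\|_2^2\to0$ uniformly in $f$. Exchanging the two halves and averaging the estimates yields the stated expansion. The statistic $P_p\psi_p^2$ estimates the variance consistently.

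At an interior density, approximation by smooth densities shows that $\kappa$ has derivative $\int a\psi_f$ in every smooth mean-zero direction $a$. The scores $a/f$ are dense in $L_0^2(f)$, so $\psi_f$ is the canonical gradient.

## 5 Principal symbols and unbounded curvature

We now show that the orders zero, one and two in (6) are attained for every admissible pair of scores. At a smooth density $p$ our operators are classical pseudodifferential operators. The principal symbol of $R_p$ is $p^{-1}\nu\otimes\nu$, where $\nu=\xi/|\xi|$.

A subscript $j$ on a field or functional denotes its coefficient of $t^j$ along $p+ta$. Fields without a subscript are evaluated at $p$ unless an argument is shown. From (2) and (4),
$$\begin{aligned}
X_1&=-R_p(aX)+\nabla A_p^{-1}\Big(au_p-p\int au\Big),\\
X_2&=-R_p(aX_1)-\Big(\int au\Big)\nabla A_p^{-1}a,\\
U_1&=Q_p\big((X_1\cdot\nabla)Y-(Y_1\cdot\nabla)X\big)-R_p(aU),\\
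U_2&=Q_p\big((X_1\cdot\nabla)Y_1\big)+\text{terms with $a$ undifferentiated}.
\end{aligned} \tag{14}$$
Thus $a\mapsto X_1$ has principal symbol $-p^{-1}(\nu\cdot X)\nu$. The map $a\mapsto U_1$ has principal symbol $p^{-1}\mathcal L(\nu)$, where
$$\mathcal L(\nu)=(I-\nu\otimes\nu)\mathcal B(\nu)-(\nu\cdot U)\nu,\qquad \mathcal B(\nu)=(\nu\cdot Y)(\nabla X)\nu-(\nu\cdot X)(\nabla Y)\nu.$$
Write $\omega(\nu_1,\nu_2)=(\nu_1\cdot X)(\nu_2\cdot Y)-(\nu_2\cdot X)(\nu_1\cdot Y)$.

**Choice of the base density.** There are smooth densities arbitrarily $C^\infty$-close to $1$ at which $\omega\not\equiv0$. Suppose not. At the uniform density choose $x_0$ with $X(x_0)\ne0$. Subtracting a multiple of $u$ from $v$, assume $Y(x_0)=0$. Choose a unit vector $e\perp X(x_0)$. Differentiating $X\wedge Y=0$ gives $e\cdot Y_1(x_0)=0$ for every direction $a$.

Let $g(y)$ be the derivative in direction $e$ of the Green function of $A_1$, evaluated at $x_0-y$. For $a$ supported away from $x_0$, (14) gives
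$$e\cdot Y_1(x_0)=-\int a\operatorname{div}(gY).$$
So $\operatorname{div}(gY)$ is constant off $x_0$. Since $|gY|\le C|y-x_0|^{2-d}$, the flux through small spheres tends to zero, and the constant is zero. Hence $\operatorname{div}(|g|Y)=0$ almost everywhere off $x_0$. Testing against the potential of $Y$ gives $\int|g||Y|^2=0$. The function $g$ is harmonic off $x_0$ and not identically zero, so $Y\equiv0$. This contradicts the independence of $1,u,v$.

Fix such a density, a point $x_0$, and orthonormal $e,e'$ with $\omega(e,e')\ne0$ at $x_0$. Put $z=e-ie'$ and $\Theta=z\cdot\mathcal B(z)$, evaluated at $x_0$, with the dot product extended bilinearly. For $a=\exp(i\xi\cdot(x-x_0))$ with $\xi\in2\pi\mathbb Z^d$, the symbol of $X_1$ gives
$$\Theta_1=-ip^{-1}|\xi|\,(z\cdot\nu)^2\,\omega(\nu,z)+O(1).$$
This is nonzero for large $\xi$ with direction close to $e$. After an arbitrarily small smooth perturbation we therefore have a density $p$ with
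$$\omega(e,e')\ne0,\qquad\Theta\ne0\qquad\text{at }x_0. \tag{15}$$
On the circle $\nu(\theta)=e\cos\theta+e'\sin\theta$, put $\lambda(\theta)=\nu'(\theta)\cdot\mathcal B(\nu(\theta))$. The coefficients of $e^{3i\theta}$ in $\nu\cdot\mathcal B(\nu)$ and in $\lambda$ are $\Theta/8$ and $i\Theta/8$.

**Localized variations.** Let $a=\zeta_{x,h}=\zeta((\cdot-x)/h)$ with $\zeta\in C_c^\infty(\mathbb R^d)$ real and of mean zero. We prove that for each $k=2,3,4$ there are such a $\zeta$ and a ball $O$ around $x_0$ with
$$\big|D^k\kappa(p)[\zeta_{x,h},\dots,\zeta_{x,h}]\big|\ge c\,h^{d+2-k} \tag{16}$$
for all $x\in O$ and small $h$. The sign of the derivative does not depend on $x$ or $h$.

We use the standard freezing of coefficients. If $T$ is classical of order $r\in\{0,1\}$ with principal symbol $\sigma_T$, then
$$h^r(T\zeta_{x,h})(x+h\,\cdot)\longrightarrow\sigma_T(x,D)\zeta\quad\text{in }L^q(\mathbb R^d),\qquad1<q<\infty,$$
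uniformly in $x$. The left side is extended by zero outside a rescaled fundamental domain. In order zero this follows by rescaling the homogeneous kernel of the principal part. The remainder has order $-1$ and maps $L^{q'}$ to $L^q$ for some $q'<q$. By $L^q$ boundedness, the order-zero statement extends to inputs whose rescalings converge in $L^q$. In order one, write $T=\sum_jT_j\partial_j+T_0$ with order-zero coefficients. The limits below are continuous in $x$, so it suffices to make them nonzero at $x_0$.

Start from the exact identity
$$K(f)=\int f|U(f)-U|^2+2\int U\cdot J(f)-\int f|U|^2,\qquad U=U(p).$$
By (5), the middle term has weight zero as a function of $f$. By (3), the mean of a monomial with $j\ge1$ copies of $a$, of which $w$ are differentiated, is $O(h^{d-w-\epsilon})$ for every $\epsilon>0$. Hence
$$\begin{aligned}
K_2&=\int p|U_1|^2+2\int U\cdot J_2,\\
K_3&=2\int p\,U_1\cdot U_2+O(h^{d-\epsilon}),\\
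K_4&=\int p|U_2|^2+O(h^{d-1-\epsilon}).
\end{aligned} \tag{17}$$
For $k=3,4$ the same bound gives $\kappa_k=3K_k/\det G+O(h^{d-\epsilon})$.

*Degree two.* The form $\kappa_2$ is that of an operator of order zero. The first term of $K_2$ contributes a positive multiple of
$$|\mathcal L(\nu)|^2=|\mathcal B(\nu)|^2-(\nu\cdot\mathcal B(\nu))^2+(\nu\cdot U)^2$$
to its principal symbol. On the circle above, the coefficient of $e^{6i\theta}$ in this expression is $-\Theta^2/64$.

All other contributions are real even polynomials of degree at most four in $\nu$. To check this, first ignore the terms containing a scalar first variation, which have finite rank and smooth kernels. By (14), the second variations of $G$ and of $\int\nabla U:(fX\wedge Y)$ pair two of $a,X_1,Y_1$ against smooth functions. Their symbols have degree at most four. The remaining part of (5) is $fE$, where $E=Q_fW$ and $W=u_fY-v_fX$. Since $\operatorname{div}(pU)=0$,
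$$\int U\cdot(fE)_2=\int U\cdot(aE_1+pW_2).$$
The term with $W_2$ has the preceding form, and $E_1=Q_pW_1-R_p(aE)$ has a symbol of degree at most four.

The sixth harmonic therefore survives, and the real even principal symbol of $\kappa_2$ is nonzero at $x_0$. The limit of $h^{-d}\kappa_2$ is a constant times the integral of this symbol against $|\widehat\zeta|^2$. Mean-zero test functions are dense in $L^2(\mathbb R^d)$, so some $\zeta$ gives a nonzero limit.

*Degrees three and four.* Freeze $X,Y$ at $x$ and use the Euclidean projections $R,Q$ to define
$$\mathcal V(\zeta)=Q\big((R(X\zeta)\cdot\nabla)R(Y\zeta)\big).$$
By (14), the rescaling of $hU_2$ converges to $p^{-2}\mathcal V(\zeta)$ in $L^2$. This field is divergence-free, so (17) gives
$$h^{1-d}K_3\to2p^{-2}\int\mathcal B(D/|D|)\zeta\cdot\mathcal V(\zeta),\qquad h^{2-d}K_4\to p^{-3}\int|\mathcal V(\zeta)|^2.$$
It suffices to make the first limit nonzero.

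The symbol of $\mathcal V$, summed over both orders of the input frequencies, is
$$\widehat{\mathcal V}(\xi_1,\xi_2)=i(\nu_1\cdot\nu_2)\,\omega(\nu_1,\nu_2)\,Q_{\xi_1+\xi_2}\xi_2, \tag{18}$$
where $Q_\xi$ projects onto $\xi^\perp$. Take $\nu_j=\nu(\theta_j)$ and $\xi_1=\sin(\theta_3-\theta_2)\nu_1$, and define $\xi_2,\xi_3$ cyclically. Then $\xi_1+\xi_2+\xi_3=0$, and the symmetrized cubic symbol is
$$\sum_{\rm cyc}\mathcal B(\nu_3)\cdot\widehat{\mathcal V}(\xi_1,\xi_2)=-i\,\omega(e,e')\prod_{\rm cyc}\sin(\theta_2-\theta_1)\sum_{\rm cyc}\cos(\theta_2-\theta_1)\lambda(\theta_3).$$
By (15), $\lambda$ is not identically zero. The symbol is nonzero at three distinct angles close to any $\theta$ with $\lambda(\theta)\ne0$.

So the symmetric trilinear form is nonzero on Schwartz functions with spectra near the $\xi_j$. It is continuous on $W^{1,3}(\mathbb R^d)$, where mean-zero test functions are dense. Polarization gives a real $\zeta$ with nonzero cubic value. This proves (16). By dilation we may take each $\zeta$ supported in $(0,1)^d$.

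**Proof of Theorem 3.** Let $p_*$ be the density in (15). Choose frequencies $\xi_1,\xi_2\in2\pi\mathbb Z^d$, neither parallel nor orthogonal, with $\omega(\nu_1,\nu_2)\not\equiv0$ at $p_*$. For a smooth positive density $p$ put
$$a=\rho N^{-1/2}\{\cos(N\xi_1\cdot x)+\cos(N\xi_2\cdot x)\}.$$
Let the integer $N$ tend to infinity. The third derivative of $U$ has weight one, so (3) gives $U(p+a)=U+U_1+U_2+O(N^{-1/2})$ in $L^2$. Also $U_1\to0$.

By (14) and (18), up to $o(1)$ the field $U_2$ is a sum of four waves at frequencies $N(\pm\xi_1\pm\xi_2)$. Their amplitudes are $\tfrac14\rho^2p^{-2}\widehat{\mathcal V}(\pm\xi_1,\pm\xi_2)$. The self-interaction of each cosine is a gradient to leading order and is projected out. Therefore
$$K(p+a)\longrightarrow K(p)+c\rho^4\int p^{-3}\omega(\nu_1,\nu_2)^2,$$
with $c>0$ depending only on $\xi_1,\xi_2$.

Since $X,Y$ have weight zero, the integral is bounded below on a small $C^{1/2}$ ball around $p_*$. Starting from $p_*$, add such terms successively with rapidly increasing $N$. Every partial sum of this lacunary series has $C^{1/2}$ norm at most $C\rho$. For small fixed $\rho$ the densities stay in that ball and in $\mathcal F_s$, and each step increases $K$ by at least $c'\rho^4$. As $\det G$ is bounded, $\kappa$ is unbounded.

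For fixed $n$, all likelihood ratios within the class are at most $(M/m)^n$. An estimator with finite risk at one density thus has bounded mean over the class. Its maximal risk is infinite.

## 6 Lower bounds and the critical smoothness

Let $s>1/2$ and take $p$ from (15), in the interior of $\mathcal F_s$. By (16), $\kappa$ is nonconstant on a short smooth segment through $p$. Choose a point of the segment with nonzero derivative. Two densities near that point at distance of order $n^{-1/2}$ give the lower bound $cn^{-1/2}$.

It remains to prove the bound $cr_k$ when $r_k\ge n^{-1/2}$. If $s\le1$, then $2s\ge3s-1\ge4s-2$, so $r_2\le r_3\le r_4$. We may therefore assume $s>1$ when $k=2$ or $3$.

Put $h=\tau/H_k$ for a small fixed $\tau>0$. Place order $h^{-d}$ disjoint cubes $x_j+(0,h)^d$ in the ball $O$ of (16), and set
$$a_j=\rho h^s\zeta_{x_j,h},\qquad f_t=p+\sum_jt_ja_j,\qquad0\le t_j\le1.$$
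For small fixed $\rho$ all these densities belong to $\mathcal F_s$. Their gradients are at most $C\Lambda$, where now $\Lambda=h^{-(1-s)_+}$. Under prior $i\in\{0,1\}$, draw the $t_j$ independently from
$$\mu_i=\frac12\delta_0+2^{-k}\sum_{l\equiv i\ (\mathrm{mod}\ 2)}\binom kl\delta_{l/k}.$$
By the finite difference formula, these laws have equal moments through order $k-1$ and different $k$th moments.

Let $\bar\kappa_i$ be the prior means of $\kappa(f_t)$. Exchange the laws of the coordinates one at a time and apply Taylor's formula in the exchanged coordinate. The $j$th exchange contributes a fixed nonzero multiple of $D^k\kappa(g)[a_j,\dots,a_j]$, averaged over densities $g$ of the same family with $t_j=0$. The error is a derivative of order $k+1$. Replacing $g$ by $p$ produces another such error, with one argument $g-p$.

By (6), both errors are $O(h^{(k+1)s+d-w-\epsilon})$, where $w=1$ for $k=2$ and $w=2$ for $k=3,4$. By (16), the main terms have a common sign and size at least $ch^{ks+d+2-k}$. The relative error is $O(h^{s-1-\epsilon})$ for $k=2,3$ and $O(h^{s-\epsilon})$ for $k=4$. Thus for large $n$,
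$$|\bar\kappa_1-\bar\kappa_0|\ge ch^{ks+2-k}=c\,\tau^{ks+2-k}r_k, \tag{19}$$
with $c$ independent of $\tau$.

Next, (6) gives $|\partial_{t_j}\kappa(f_t)|\le C\Lambda^2h^{s+d-\epsilon}$. By the Efron–Stein inequality, the standard deviation of $\kappa(f_t)$ under either prior is at most $C\Lambda^2h^{s+d/2-\epsilon}$. For $s\ge1$ this is $o(n^{-1/2})$, because $H_k/H$ is a positive power of $n$. For $s<1$ it is $o(h^{4s-2})$, because $s<d/2$. In both cases it is $o(r_k)$.

To compare the two mixture laws, condition on the cube, if any, containing each observation. The cube probabilities $\pi_j\asymp h^d$ do not depend on $t$, and the cubes are conditionally independent under either mixture. In a cube with $n_j$ observations, the likelihood ratio relative to $p$ is $\ell_t=\prod(1+ta_j/p)(Z_i)$, the product running over those observations. It satisfies
$$\mathbb E_p\,\ell_t\ell_{t'}=(1+tt'\eta_j)^{n_j},\qquad\eta_j=\pi_j^{-1}\int a_j^2/p\le Ch^{2s}.$$
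The atom at zero makes each mixed likelihood ratio at least $1/2$. Moment matching then bounds the conditional chi-square distance by $2\sum_{l\ge k}\binom{n_j}l\eta_j^l$.

Use $\mathbb E\binom{n_j}l\le(n\pi_j)^l/l!$ and $nh^{2s+d}\to0$. Summing over cubes bounds the Kullback–Leibler divergence of the mixtures by $Ch^{-d}(nh^{2s+d})^k$. By Pinsker's inequality their total variation distance satisfies
$$\mathrm{TV}\le C\,\tau^{ks+(k-1)d/2}. \tag{20}$$
For small $\tau$, no test separates the mixtures reliably. The target concentrates near two values separated as in (19). Thresholding an estimator at their midpoint gives risk at least $cr_k$. This completes the proof of Theorem 1.

At $s=s_*$, choose $k$ with $r_k=n^{-1/2}$, taking $k=4$ if $s\le1$. We adapt the comparison in [11, §5]. Suppose the calibration in Theorem 2 holds with scales at most $\sigma_0$, and label the priors so that $\bar\kappa_0<\bar\kappa_1$. Let $\Phi$ be the standard Gaussian distribution function. By (19) and concentration, the event $\{\widehat\kappa\le(\bar\kappa_0+\bar\kappa_1)/2\}$ has probability at least
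$$\Phi\big(c\,\tau^{ks+2-k}/\sigma_0\big)-o(1)$$
under the first mixture. Its complement has at least this probability under the second. So the limiting total variation distance is at least $c'\tau^{ks+2-k}$. This contradicts (20) for small $\tau$, since $2-k<(k-1)d/2$. The density $p$ can be taken arbitrarily close to $1$, and $f_t\to p$ uniformly. This proves the local statement and Theorem 2.
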